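# Uniform convergence of the Bregman method for the isotropic variational model of image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Zhao and Zhao proved that the Bregman iteration for total variation denoising converges on every fixed pixel grid. We determine whether it converges in the maximum norm when the grid is replaced by the unit square, with the subproblems still solved exactly. For the isotropic model it does. For every bounded image and all positive parameters, the maximum error after $k$ steps is $O(k^{-1/5})$, even if the solution is discontinuous. For the anisotropic model we construct a bounded image whose iterates do not converge uniformly. On grids whose mesh tends to zero, with the parameters scaled accordingly, the isotropic bound holds outside a vanishing proportion of the pixels.

*Keywords:* Bregman method; Total variation; Image denoising; Uniform convergence; Sets of finite perimeter

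## 1. Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [15] is valued because it preserves edges. Goldstein and Osher [9] proposed to solve it by Bregman iteration, and Jia, Zhao and Zhao [12, Theorems 4 and 5] proved that this iteration converges on any fixed grid. On a fixed grid all norms are equivalent, but the constants deteriorate as the grid is refined. We show that, in the limit of infinite resolution and for bounded images, the convergence theorem for the isotropic model holds in the maximum norm, while the one for the anisotropic model does not.

An image will be a function on $\Omega:=(0,1)^2$. We write $\|\cdot\|_s$ for the $L^s$ norm and $|A|$ for the area of a set $A$. Let $\varphi$ be one of the norms
$$\varphi(\xi)=|\xi_1|+|\xi_2|\quad\text{(anisotropic model)},\qquad \varphi(\xi)=|\xi|=\sqrt{\xi_1^2+\xi_2^2}\quad\text{(isotropic model)}.$$
For a vector measure $v$, let $\varphi(v)$ be its variation measure with respect to $\varphi$. Given $f\in L^\infty(\Omega)$ and $\mu>0$, the denoised image is
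$$\tilde u:=\arg\min_{u\in BV(\Omega)}\Big[\varphi(Du)(\Omega)+\frac\mu2\|u-f\|_2^2\Big].\tag{1.1}$$

The Bregman method introduces a variable $v$ in place of $Du$. We write it in terms of the residual $r=Du-v$. Fix $\lambda>0$, put $b^0:=0$, and for $k=0,1,\dots$ let
$$(u^{k+1},r^{k+1}):=\arg\min_{u\in BV,\ r\in L^2}\Big[\varphi(Du-r)(\Omega)+\frac\mu2\|u-f\|_2^2+\frac\lambda2\|r+b^k\|_2^2\Big],\tag{1.2}$$
$$b^{k+1}:=b^k+r^{k+1}.\tag{1.3}$$
With differences in place of derivatives, this is the scheme (5.1)–(5.2) of [12].

The scheme is an augmented Lagrangian method [18], and hence a proximal point method for the dual problem [14]. Güler's estimates [10] therefore give
$$\|u^k-\tilde u\|_2\leqslant Ck^{-1/2}.$$
For bounded $f$, interpolation gives the rate $k^{-1/s}$ in $L^s$ for $2\leqslant s<\infty$, but nothing for $s=\infty$.

Several further results are known. Convergence of the variant that minimizes alternately in $u$ and $v$ was proved in [3,16,18]. On a fixed grid, Sun [17] obtained asymptotic linear convergence, under an additional condition in the isotropic case. In function spaces, Frick, Lorenz and Resmerita [8] studied rates of strict convergence in $BV$ for the Bregman iteration applied to inverse problems. Jacobs, Léger, Li and Osher [11] obtained grid-independent rates for the objective values of a primal-dual method. Chambolle, Duval, Peyré and Poon [5] proved Hausdorff convergence of the level lines of minimizers as the noise and the regularization vanish. The recent pointwise bounds of Zhang [19] concern the statistical error of the exact anisotropic minimizer.

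These results do not control $\|u^k-\tilde u\|_\infty$ for (1.2)–(1.3). A slightly displaced edge causes only a small error in $L^2$, in the objective value and in the position of the level lines. In $L^\infty$ it causes an error equal to its full height.

In Section 5 we prove that for the isotropic model and every $f\in L^\infty(\Omega)$,
$$\|u^k-\tilde u\|_\infty\leqslant Ck^{-1/5},\qquad k=1,2,\dots,$$
where $C$ depends only on $\lambda$, $\mu$ and a bound for $\|f\|_\infty$. No smoothness or nondegeneracy is assumed. To our knowledge, even uniform convergence without a rate was not known. We do not claim that the exponent $1/5$ is optimal. In the same section we show that, for all $\lambda$ and $\mu$, uniform convergence fails in the anisotropic model for some bounded $f$.

Sections 2 and 3 collect the optimality conditions and the basic properties of the iteration. The main step is an error estimate, proved in Section 4. Section 6 gives the consequences for the discrete scheme of [12] on fine grids.

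## 2. Minimization and duality

In this section we derive the optimality conditions. Multiplying $f,u,r,b$ by $\mu$ and replacing $\lambda$ by $\lambda/\mu$, we may assume in all proofs that $\mu=1$.

We may also replace $\Omega$ by the torus $\mathbb T:=\mathbb R^2/(2\mathbb Z)^2$. Indeed, extend images by even reflection, and extend vector fields as the gradients of such images. Even reflection creates no variation on the lines of reflection, so the objective in (1.1) or (1.2) is multiplied by four. The minimizers on $\mathbb T$ are unique, hence symmetric, and they restrict to the minimizers on $\Omega$.

For $g\in BV(\mathbb T)\subset L^2(\mathbb T)$, let $\nabla g$ be the density of the absolutely continuous part of $Du$ with $u=g$. We use the following facts from [1, Chapter 3]: the coarea formula, the equality $\nabla g=\nabla g'$ a.e. on $\{g=g'\}$, and the inequality
$$|D\min(g,g')|(\mathbb T)+|D\max(g,g')|(\mathbb T)\leqslant|Dg|(\mathbb T)+|Dg'|(\mathbb T).\tag{2.1}$$
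The perimeter of $E$ is $P(E):=|D1_E|(\mathbb T)$.

Let $K$ be the set of vector fields $\sigma$ with $\operatorname{div}\sigma\in L^2(\mathbb T)$ whose values lie in the dual unit ball of $\varphi$. This ball is $[-1,1]^2$ in the anisotropic case and the unit disc in the isotropic case. For $\sigma\in K$ and $g\in BV$, Anzellotti [2] showed that the formula
$$\int\omega\,d(\sigma,Dg):=-\int g\,(\omega\operatorname{div}\sigma+\sigma\cdot\nabla\omega)\tag{2.2}$$
defines a measure $(\sigma,Dg)$ whose absolutely continuous part has density $\sigma\cdot\nabla g$. By mollification, (2.2) holds for all Lipschitz $\omega$, and $|(\sigma,Dg)|\leqslant\varphi(Dg)$. Thus
$$\Theta_\sigma(g):=\varphi(Dg)-(\sigma,Dg)$$
is a nonnegative measure. Its absolutely continuous part has density $\varphi(\nabla g)-\sigma\cdot\nabla g$, and its restriction to an open set depends only on the values of $g$ there. We write $\Theta_\sigma(E)$ for $\Theta_\sigma(1_E)$. The coarea formula and the linearity of (2.2) give
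$$\Theta_\sigma(g)=\int_{\mathbb R}\Theta_\sigma(\{g>s\})\,ds.\tag{2.3}$$

Put $p^k:=\lambda b^k$ and $u^0:=f$.

**Lemma 1.** *For $k\geqslant1$, the triple $(u,p,r)=(u^k,p^k,r^k)$ is characterized by $p=p^{k-1}+\lambda r$ and the conditions*
$$\begin{gathered}p\in K,\qquad u=f+\operatorname{div}p\in BV,\qquad \Theta_p(u)\text{ has no singular part},\\ p\cdot(\nabla u-r)=\varphi(\nabla u-r)\quad\text{a.e.}\end{gathered}\tag{2.4}$$
*The solution $\tilde u$ is characterized by the existence of $\tilde p\in K$ with $\tilde u=f+\operatorname{div}\tilde p$ and $\Theta_{\tilde p}(\tilde u)=0$.*

**Proof.** On $L^2\times L^2$ we have
$$\varphi(Du-r)(\mathbb T)=\sup_{\sigma\in K}\int(-u\operatorname{div}\sigma-\sigma\cdot r).$$
This is the support function of the closed convex set $\{(-\operatorname{div}\sigma,-\sigma):\sigma\in K\}$. Hence (1.2) has a unique minimizer. A pair $(u,r)$ is the minimizer at step $k$ exactly when the supremum is attained at some $p$ with $\operatorname{div}p=u-f$ and $p=\lambda(r+b^{k-1})$. Attainment means that the nonnegative measure $\varphi(Du-r)-(p,Du)+p\cdot r$ vanishes. Its singular and absolutely continuous parts give the last two conditions in (2.4). The same argument with $r=0$ applies to (1.1). □

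Suppose that (2.4) holds and $\sigma\in K$. Since $(p-\sigma,Du)=\Theta_\sigma(u)-\Theta_p(u)$ has a nonnegative singular part, we obtain
$$(p-\sigma)\cdot(\nabla u-r)\geqslant0\ \text{ a.e.},\qquad (p-\sigma,Du)\geqslant(p-\sigma)\cdot r\ \text{ as measures}.\tag{2.5}$$

## 3. The Bregman method

The two lemmas of this section hold for both models. The first is the classical estimate for the proximal point method [10]. We recall its short proof.

**Lemma 2.** *There is a constant $C$ depending only on $\lambda$ such that $\|r^k\|_2\leqslant C/k$ and $\|u^k-\tilde u\|_2^2\leqslant C/k$ for $k\geqslant1$.*

**Proof.** Let $J(\sigma):=\frac12\|f+\operatorname{div}\sigma\|_2^2$ and $e_k:=J(p^k)-J(\tilde p)$. Then
$$e_k=\tfrac12\|u^k-\tilde u\|_2^2+\Theta_{p^k}(\tilde u)(\mathbb T).$$
By (2.5), for every $\sigma\in K$,
$$J(\sigma)-J(p^k)\geqslant\int u^k\operatorname{div}(\sigma-p^k)\geqslant\int r^k\cdot(p^k-\sigma).\tag{3.1}$$
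The choices $\sigma=\tilde p$ and $\sigma=p^{k-1}$ give
$$2\lambda e_k\leqslant\|p^{k-1}-\tilde p\|_2^2-\|p^k-\tilde p\|_2^2,\qquad \lambda\|r^k\|_2^2\leqslant e_{k-1}-e_k.$$
Hence $ke_k\leqslant\sum_{j\geqslant1}e_j\leqslant\|\tilde p\|_2^2/(2\lambda)\leqslant4/\lambda$.

For $k\geqslant2$, add (3.1) at step $k$ with $\sigma=p^{k-1}$ to (3.1) at step $k-1$ with $\sigma=p^k$. This gives $\|r^k\|_2\leqslant\|r^{k-1}\|_2$. Therefore
$$\lambda\binom k2\|r^k\|_2^2\leqslant\sum_{j=2}^k(j-1)(e_{j-1}-e_j)\leqslant\frac4\lambda.$$
For $k=1$ we use $r^1=p^1/\lambda$. □

Call $z\in BV$ a *part* of $u$ if $\varphi(Du)=\varphi(Dz)+\varphi(D(u-z))$ and $\nabla z\in\{0,\nabla u\}$ a.e. By the coarea formula, every truncation of $u$ is a part of $u$.

**Lemma 3.** *If $k\geqslant1$ and $z$ is a part of $u^k$, then $\int(u^k-u^{k-1})z\leqslant0$. In particular, $\|u^k\|_\infty\leqslant\|f\|_\infty$ and $\|\tilde u\|_\infty\leqslant\|f\|_\infty$.*

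**Proof.** We have $\Theta_{p^k}(z)+\Theta_{p^k}(u^k-z)=\Theta_{p^k}(u^k)$, so $\Theta_{p^k}(z)$ has no singular part. Thus the measure
$$(p^k-p^{k-1},Dz)=\Theta_{p^{k-1}}(z)-\Theta_{p^k}(z)$$
has a nonnegative singular part. Its density $\lambda r^k\cdot\nabla z$ is also nonnegative, by (2.5) with $\sigma=p^{k-1}$. Its total mass is $-\int(u^k-u^{k-1})z$, which proves the first assertion.

If $u^{k-1}\leqslant B$, the choice $z=(u^k-B)_+$ gives $u^k\leqslant B$. Lower bounds are treated in the same way. The bounds pass to $\tilde u$ by Lemma 2. □

## 4. An error estimate in the maximum norm

Throughout this section the model is isotropic. We prove that a residual which is bounded, and small in $L^2$, forces a small error in $L^\infty$.

**Theorem 1.** *Suppose that $(u,p,r)$ satisfies (2.4), with $|f|\leqslant B$, $|u|\leqslant B$ and $|r|\leqslant\Lambda$ a.e. Then*
$$\|u-\tilde u\|_\infty\leqslant C\|r\|_2^{1/5},$$
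*where $C$ depends only on $B$ and $\Lambda$.*

A large error can occur only between a level line of $u$ and a level line of $\tilde u$. If the region between them is thin, both $p$ and $\tilde p$ must carry almost unit flux across it. Since their values lie in a disc, they are then close to each other, and the residual has little effect in that region.

The curvature bound for level lines and the density argument used below are standard; see [4,5]. Lemma 5 is a quantitative relative of the result of Chambolle, Goldman and Novaga [6] that the dual field has a Lebesgue value equal to the normal on a level line. The last step is the truncation method of De Giorgi and Stampacchia.

**Lemma 4.** *For each $\kappa>0$ there is $\rho>0$ with the following property. Let $G$ have finite perimeter, and suppose that $\Theta_\sigma(G)=0$ for some $\sigma\in K$ with $|\operatorname{div}\sigma|\leqslant\kappa$. After a change on a null set, $G$ is a closed set with $C^1$ boundary. Put $\delta:=\operatorname{dist}(\cdot,G)$, with $\delta=\infty$ if $G$ is empty. For $0<h\leqslant\rho$ there is a Lipschitz vector field $X$ such that*
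$$|X|\leqslant\min(\delta,h),\qquad \operatorname{div}X\geqslant1_{\{0<\delta<h\}}-\frac{2h}\rho1_{\{\delta>0\}}\quad\text{a.e.}$$

**Proof.** If $G$ or its complement is null, take $X=0$. Otherwise, since $P(G)=-\int_G\operatorname{div}\sigma$ and $P(E)\geqslant-\int_E\operatorname{div}\sigma$, we have
$$P(G)\leqslant P(E)+\kappa|E\triangle G|\qquad\text{for all }E.\tag{4.1}$$
In dimension two, a set satisfying (4.1) has a representative with $C^1$ boundary [13, Theorems 21.8 and 28.1]. If the boundary is locally the graph of $g$, the first variation in (4.1) shows that $g'/\sqrt{1+g'^2}$ is Lipschitz with constant $\kappa$. Thus $\partial G$ has curvature at most $\kappa$.

Put $R:=\min\{1/2,1/(10\kappa)\}$ and $\rho:=R/80$. Let $D$ be the open disc of radius $R$ about a point $x\in\partial G$. Applying (4.1) to $G\cup D$ and $G\setminus D$ and adding, we find
$$\operatorname{length}(\partial G\cap D)\leqslant\pi R+\tfrac12\kappa\pi R^2<3.3R.$$
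A component of $\partial G\cap D$ cannot be a closed curve, since it would then have length at least $2\pi/\kappa$. So each component that comes within distance $R/10$ of $x$ has length at least $1.8R$. Hence only the component through $x$ does so.

This component has length less than $1/\kappa$, so it avoids the two open discs of radius $1/\kappa$ tangent to it at $x$. It follows that the open disc of radius $4\rho$ tangent to $\partial G$ at $x$ from outside does not meet $G$.

Consequently every point $x$ with $\delta(x)<4\rho$ has a unique nearest point $\xi(x)$ in $G$. By [7, Theorem 4.8], for $\alpha<4\rho$ the map $\xi$ is Lipschitz on $\{\delta\leqslant\alpha\}$ with constant $4\rho/(4\rho-\alpha)$, and $\delta\nabla\delta=x-\xi(x)$. Since $\xi$ is constant along normals, $\operatorname{div}\xi\leqslant4\rho/(4\rho-\delta)$ a.e. on $\{0<\delta<4\rho\}$. The identity $1+\delta\Delta\delta=2-\operatorname{div}\xi$ now gives
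$$\Delta\delta\geqslant-\frac1{2\rho}\qquad\text{a.e. on }\{0<\delta<2\rho\}.$$
Let $\zeta(\alpha):=\min\{1,(2-\alpha/\rho)_+\}$. Then $X:=\min(\delta,h)\zeta(\delta)\nabla\delta$ has the required properties. □

**Lemma 5.** *Let $p,\tilde p\in K$ have divergences bounded in absolute value by $\kappa$. Let $G$ be as in Lemma 4, with $\Theta_{\tilde p}(G)=0$, and put $U:=\mathbb T\setminus G$. If $E$ has finite perimeter and $F:=E\setminus G$, then*
$$\int_F|p-\tilde p|^2\leqslant C|F|^{1/2}\big(|F|+\Theta_p(E)(U)+\Theta_{\tilde p}(E)(U)\big),$$
*where $C$ depends only on $\kappa$.*

**Proof.** Put $\theta:=\Theta_p(E)(U)+\Theta_{\tilde p}(E)(U)$. Let $c_0>0$ be an isoperimetric constant of $\mathbb T$, so that $P(A)\geqslant c_0|A|^{1/2}$ whenever $|A|\leqslant2$. Set $h:=8|F|^{1/2}/c_0$.

Since $|p-\tilde p|\leqslant2$, the assertion is trivial when $|F|$ exceeds a positive constant. We may therefore assume that $0<|F|\leqslant2$, $h\leqslant\rho$ and $\kappa|F|^{1/2}\leqslant c_0/4$.

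Let $\sigma$ be $p$ or $\tilde p$, and let $\omega\geqslant0$ be a Lipschitz function vanishing on $G$. By (2.2),
$$\int\omega\,d|D1_E|\leqslant\theta\max\omega+\kappa\int_E\omega-\int_E\sigma\cdot\nabla\omega.\tag{4.2}$$

First we estimate the portion of $F$ that is far from $G$. Let $m(\alpha):=|E\cap\{\delta>\alpha\}|$, and take $\omega=\min\{1,(\delta-\alpha)_+/\eta\}$. The coarea formula, the isoperimetric inequality and (4.2) give
$$c_0m(\alpha+\eta)^{1/2}\leqslant|D(\omega1_E)|(\mathbb T)\leqslant\theta+\kappa m(\alpha)+2\,\frac{m(\alpha)-m(\alpha+\eta)}\eta.$$
Hence $\frac34c_0m^{1/2}\leqslant\theta-2m'$ a.e. If $m(h)^{1/2}>4\theta/c_0$, then $(m^{1/2})'\leqslant-c_0/8$ a.e. on $(0,h)$. As $m$ is nonincreasing, this forces $m(h)^{1/2}\leqslant|F|^{1/2}-c_0h/8=0$, a contradiction. Therefore
$$m(h)\leqslant|F|^{1/2}m(h)^{1/2}\leqslant4|F|^{1/2}\theta/c_0.\tag{4.3}$$

Next consider $S:=E\cap\{0<\delta<h\}$, and take $\omega=\min(\delta,h)$. Lemma 4 and (4.2) yield
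$$|S|-\frac{2h}\rho|F|\leqslant\int_E\operatorname{div}X\leqslant\int\omega\,d|D1_E|\leqslant h\theta+\kappa h|F|-\int_S\sigma\cdot\nabla\delta.$$
Since $|\sigma|\leqslant1$ and $|\nabla\delta|=1$ a.e. on $S$,
$$\int_S|\sigma+\nabla\delta|^2\leqslant2\int_S(1+\sigma\cdot\nabla\delta)\leqslant Ch(|F|+\theta).$$
This holds for both $\sigma=p$ and $\sigma=\tilde p$. Hence $\int_S|p-\tilde p|^2\leqslant Ch(|F|+\theta)$. Together with (4.3), this proves the lemma. □

**Proof of Theorem 1.** Put $w:=u-\tilde u$ and $q:=p-\tilde p$, so that $w=\operatorname{div}q$. By Lemma 3, the functions $w$, $\operatorname{div}p$ and $\operatorname{div}\tilde p$ are bounded in absolute value by $\kappa:=2B$. By (2.4), the measure $\Theta_p(u)$ is absolutely continuous, with density
$$|\nabla u|-p\cdot\nabla u\leqslant2|r|\leqslant2\Lambda.$$
For $t\geqslant0$, let $a(t):=|\{w\geqslant t\}|$ and $z_t:=(w-t)_+$.

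*Step 1: a comparison inequality.* Let $\check u:=\min(u-t,\tilde u)$ and $\hat u:=\max(u-t,\tilde u)$. Then $z_t=u-t-\check u=\hat u-\tilde u$. We use the identity $\Theta_\sigma(g)(\mathbb T)=|Dg|(\mathbb T)+\int g\operatorname{div}\sigma$, the equality $\Theta_{\tilde p}(\tilde u)=0$, and (2.1). They give
$$\int z_tw+\Theta_{\tilde p}(\hat u)(\mathbb T)\leqslant\Theta_p(u)(\mathbb T)-\Theta_p(\check u)(\mathbb T)\leqslant\int_{\{w>t\}}(|\nabla u|-p\cdot\nabla u).\tag{4.4}$$
The second inequality holds because $\nabla\check u=\nabla u$ a.e. on $\{w\leqslant t\}$. In particular,
$$\Theta_{\tilde p}(\hat u)(\mathbb T)\leqslant2\Lambda a(t).\tag{4.5}$$
We also have $\Theta_{\tilde p}(\hat u)(\mathbb T)\geqslant\int_{\{w>t\}}(|\nabla u|-\tilde p\cdot\nabla u)$. So (4.4) and (2.5) give
$$\int z_tw\leqslant-\int_{\{w>t\}}q\cdot\nabla u\leqslant\int_{\{w>t\}}|q||r|.\tag{4.6}$$

*Step 2: the dual fields are close where the error is large.* Let
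$$E_s:=\{u-t>s\},\qquad G_s:=\{\tilde u>s\},\qquad F_s:=E_s\setminus G_s.$$
Then $|F_s|\leqslant a(t)$ and $\int1_{F_s}\,ds=z_t$. Let $U_s$ be the largest open set on which $\tilde u\leqslant s$ a.e. These sets increase with $s$. By (2.3), for a.e. $s$ we have $\Theta_{\tilde p}(G_s)=0$, and Lemma 5 applies with $E=E_s$, $G=G_s$ and $U=U_s$.

The sets $E_s$ and $\{\hat u>s\}$ agree a.e. in $U_s$. Hence (2.3) and (4.5) give
$$\int\Theta_{\tilde p}(E_s)(U_s)\,ds\leqslant2\Lambda a(t).$$

The same bound holds with $p$ in place of $\tilde p$. To see this, fix $\eta>0$, and for $i\in\mathbb Z$ let $g_i$ be the truncation of $u-t$ to $[i\eta,(i+1)\eta]$. By (2.3),
$$\int\Theta_p(E_s)(U_s)\,ds\leqslant\sum_i\Theta_p(g_i)(U_{(i+1)\eta}).$$
Each measure $\Theta_p(g_i)\leqslant\Theta_p(u)$ is absolutely continuous. Its density is at most $2\Lambda$ and vanishes a.e. outside $\{i\eta<u-t<(i+1)\eta\}$. These sets are disjoint, and $w>t-\eta$ a.e. on the intersection of the $i$th one with $U_{(i+1)\eta}$. The sum is therefore at most $2\Lambda a(t-\eta)$, which tends to $2\Lambda a(t)$ as $\eta\to0$.

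Integrating the inequality of Lemma 5 over $s$, we conclude that
$$\int z_t|q|^2\leqslant Ca(t)^{1/2}\Big(\int z_t+4\Lambda a(t)\Big)\leqslant Ca(t)^{3/2}.\tag{4.7}$$

*Step 3: iteration.* Put $\varepsilon:=\|r\|_2$. We may assume $\varepsilon>0$, since otherwise $u=\tilde u$. For $d>0$, (4.7) implies
$$\int_{\{w>t+d\}}|q|^2\leqslant Cd^{-1}a(t)^{3/2}.$$
At the level $t+d$, the left side of (4.6) is at least $d^2a(t+2d)$. The Cauchy–Schwarz inequality therefore gives
$$a(t+2d)\leqslant C_1d^{-5/2}a(t)^{3/4}\min\{\varepsilon,a(t)^{1/2}\},\tag{4.8}$$
where $C_1$ depends only on $B$ and $\Lambda$. Define $a_j:=4\cdot2^{-j}$, $t_0:=0$, and
$$d_j:=\big(2C_1\min\{\varepsilon a_j^{-1/4},a_j^{1/4}\}\big)^{2/5},\qquad t_{j+1}:=t_j+2d_j.$$
By (4.8) and induction, $a(t_j)\leqslant a_j$ for all $j$. Moreover,
$$\sum_jd_j\leqslant C\sum_{a_j\geqslant\varepsilon^2}\varepsilon^{2/5}a_j^{-1/10}+C\sum_{a_j<\varepsilon^2}a_j^{1/10}\leqslant C\varepsilon^{1/5}.$$
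Hence $w\leqslant C\varepsilon^{1/5}$ a.e. Changing the signs of $f,u,p,r$ gives the same bound for $-w$. □

## 5. The Bregman iteration for TV denoising

We now apply Theorem 1 to the iteration and obtain our main result.

**Theorem 2.** *Consider the isotropic model with $\lambda,\mu>0$ and $\|f\|_\infty\leqslant B$. The iterates (1.2)–(1.3) satisfy*
$$\|u^k-\tilde u\|_\infty\leqslant C\|b^k-b^{k-1}\|_2^{1/5}\leqslant C_*k^{-1/5},\qquad k=1,2,\dots,$$
*where $C$ and $C_*$ depend only on $\lambda$, $\mu$ and $B$.*

**Proof.** By Lemmas 1 and 3, the triple $(u^k,p^k,r^k)$ satisfies (2.4), and $|u^k|\leqslant B$. Also $|r^k|=|p^k-p^{k-1}|/\lambda\leqslant2/\lambda$. Theorem 1 gives the first inequality, and Lemma 2 gives the second. □

Thus edges appear in their exact positions after finitely many steps. If $\tilde u$ has a jump of height greater than $2C_*k^{-1/5}$ at some point, then $u^k$ is approximately discontinuous at that same point.

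The joint minimization in (1.2) is essential here. The alternating variant, started from zero, produces iterates in $H^1(\Omega)$. Such functions are approximately continuous outside a set of length zero, so they cannot converge uniformly to a function that jumps along a set of positive length.

We turn to the anisotropic model. Its dual ball is a square, so a dual field can carry unit flux across a thin region and still have a large component along it. We use this freedom to construct an edge that the iteration never forms.

**Theorem 3.** *Consider the anisotropic model. For all $\lambda,\mu>0$ there are $f\in L^\infty(\Omega)$ and $M>0$ such that $\|u^k-\tilde u\|_\infty\geqslant M$ for every $k\geqslant1$.*

**Proof.** Translate $\Omega$ to $(0,1)\times(-\frac12,\frac12)$, with coordinates $(x,y)$. Images and first components of fields will be odd in $y$. Second components and weights will be even. We describe them for $y>0$.

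*Step 1: the image.* Choose smooth functions $\psi_0,\psi_1\geqslant0$ of integral one, with compact supports in $(0,\frac13)$ and $(\frac23,1)$ respectively. Choose a smooth function $\gamma:\mathbb R\to[0,1]$ of period one that equals $0$ on $I_0:=\mathbb Z+[0,\frac14]$ and $1$ on $I_1:=\mathbb Z+[\frac12,\frac34]$. Put
$$\ell:=\frac1{12\sqrt\lambda},\qquad s(y):=\frac1\ell\log\frac1y,\qquad \psi(x,y):=\gamma(s(y))\psi_0(x)+\big(1-\gamma(s(y))\big)\psi_1(x).$$
Then $\int_0^1\psi\,dx=1$. The functions $\psi$, $\partial_x\psi$, $\partial_x^2\psi$ and $y\,\partial_y\psi$ are bounded.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $\eta>0$ define
$$g(x,y):=\frac1\lambda\int_0^y\zeta(t/\eta)\big(1-t\psi(x,t)\big)\,dt,\qquad f:=g-\lambda\Delta g.$$
The field $\lambda\nabla g$ has first component $O(\eta^2)$ and second component in $[0,1]$. It is continuous across $y=0$, its divergence is bounded, and its normal component vanishes on $\partial\Omega$. Hence $f$ is bounded and $\lambda\nabla g\in K$. By Lemma 1,
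$$u^1=g,\qquad p^1=\lambda\nabla g.$$
Note that $0\leqslant g\leqslant\min(y,2\eta)/\lambda$ for $y>0$.

*Step 2: the solution.* Let $M$ be the mean of $g$ over the upper half of $\Omega$, so that $0<M\leqslant2\eta/\lambda$. We claim that $\tilde u=M\operatorname{sign}y$ if $\eta$ is small enough.

The function
$$Q(y):=\int_0^y\!\!\int_0^1(M-g(x,t))\,dx\,dt$$
is concave and vanishes at $0$ and $\frac12$. Thus $0\leqslant Q(y)\leqslant My$, and $|Q'|\leqslant2\eta/\lambda$. Define
$$\sigma_2:=Q\psi,\qquad \sigma_1(x,y):=\int_0^x(M-g-\partial_y\sigma_2)(t,y)\,dt.$$
Then $\operatorname{div}\sigma=M-g$, both components of $\sigma$ are $O(\eta)$, and the normal component vanishes on the boundary of the upper half.

Put $\tilde p:=p^1+\sigma$. Its first component is $O(\eta)$, and
$$0\leqslant\tilde p_2\leqslant\zeta(y/\eta)(1-y\psi)+My\psi\leqslant1$$
for small $\eta$. Hence $\tilde p\in K$ and $f+\operatorname{div}\tilde p=M\operatorname{sign}y$. Since $\tilde p_2=1$ on $y=0$, we have $\Theta_{\tilde p}(M\operatorname{sign}y)=0$. Lemma 1 proves the claim. We now fix $\eta$.

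*Step 3: the sign of the iterates.* By uniqueness, every $u^k$ is odd in $y$. We show by induction that $u^k\geqslant0$ for $y>0$. This holds for $k=1$.

For $k\geqslant2$, let $z$ be the odd function equal to $\min(u^k,0)$ for $y>0$. Then $z$ is a part of $u^k$. Away from $y=0$ this follows from the coarea formula. On that line, the jumps of $u^k$, $z$ and $u^k-z$ are $2T$, $2\min(T,0)$ and $2\max(T,0)$, where $T$ is the upper trace of $u^k$. By the induction hypothesis, $(u^k-u^{k-1})z\geqslant z^2$. Lemma 3 gives $z=0$.

*Step 4: a weighted energy estimate.* For $i=0,1$ let $\beta_i(s):=4\int_0^s1_{I_i}$, so that $|\beta_i(s)-s|\leqslant1$. Let $\chi$ equal $1$ on $[0,\frac13]$ and $0$ on $[\frac23,1]$, and be linear in between. For $0<\varepsilon<\eta$ put $\bar y:=\min\{\eta,\max(\varepsilon,|y|)\}$ and
$$\omega:=\exp\Big(\ell\chi(x)\beta_0(s(\bar y))+\ell(1-\chi(x))\beta_1(s(\bar y))\Big).$$
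This function is Lipschitz, and
$$e^{-\ell}\leqslant\bar y\,\omega\leqslant e^\ell,\qquad|\partial_x\omega|\leqslant6\ell\omega,\qquad y\,\partial_y\omega\leqslant0.$$
By construction, $\partial_y\omega\ne0$ only where $|y|\leqslant\eta$ and $\psi(x,|y|)=0$. At those points $p^1_2=1$, so the field $q^k:=p^k-p^1$ satisfies $q^k_2\leqslant0$. In view of Step 3,
$$u^kq^k_2\,\partial_y\omega\geqslant0\quad\text{a.e.}$$

Let $\|\cdot\|_\omega$ be the norm of $L^2(\omega\,dx\,dy)$. We integrate $\omega$ against the second inequality of (2.5), with $p^1$ as the comparison field, and use $\operatorname{div}q^k=u^k-g$. For $k\geqslant2$ this gives
$$\begin{aligned}\frac{\|q^k\|_\omega^2-\|q^{k-1}\|_\omega^2}{2\lambda}&\leqslant\int\omega\,q^k\cdot r^k\leqslant-\int\omega u^k(u^k-g)+6\ell\|u^k\|_\omega\|q^k\|_\omega\\&\leqslant\tfrac12\|g\|_\omega^2-\tfrac14\|u^k\|_\omega^2+36\ell^2\|q^k\|_\omega^2.\end{aligned}$$
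Since $36\ell^2=1/(4\lambda)$,
$$\|q^k\|_\omega^2+\lambda\|u^k\|_\omega^2\leqslant2\|q^{k-1}\|_\omega^2+2\lambda\|g\|_\omega^2.$$
Here $q^1=0$, and $\|g\|_\omega$ is bounded independently of $\varepsilon$ because $|g|\leqslant|y|/\lambda$. Letting $\varepsilon\to0$, we find
$$\int_\Omega\frac{|u^k|^2}{|y|}<\infty\qquad\text{for every }k\geqslant1.$$
As $1/|y|$ is not integrable, the essential infimum of $|u^k|$ is zero. But $|\tilde u|=M$ a.e., so $\|u^k-\tilde u\|_\infty\geqslant M$. □

## 6. The iteration on fine grids

In this section we return to the discrete scheme. Divide $\Omega$ into $N^2$ equal pixels, identify arrays with step functions, and let $f_N$ consist of the pixel averages of $f$. Let $u_N^k$ and $\tilde u_N$ be the iterates and the solution of [12, Section 5] for the image $f_N$ and the parameters $\mu/N$ and $\lambda N$.

Let $\nabla_N$ be $N$ times the backward difference operator of [12], whose differences across the boundary are zero. After its auxiliary variables are multiplied by $N$, the discrete scheme becomes (1.2)–(1.3) for step functions, with $f_N$ and $\nabla_N$ in place of $f$ and $D$. The following consistency statement is proved by the usual $\Gamma$-convergence argument.

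**Lemma 6.** *For both models and each fixed $k$, we have $u_N^k\to u^k$ and $\tilde u_N\to\tilde u$ in $L^2(\Omega)$ as $N\to\infty$.*

**Proof.** Suppose that $b_N^k\to b^k$ in $L^2$, which is true for $k=0$. Comparison with the zero pair shows that $(u_N^{k+1},r_N^{k+1})$ is bounded in $L^2\times L^2$. Along a subsequence with weak limit $(u,r)$, the fields $\nabla_Nu_N^{k+1}-r_N^{k+1}$ converge to $Du-r$ as distributions. Hence each of the three terms of (1.2) is lower semicontinuous along this subsequence.

Conversely, mollify the reflected pair $(u^{k+1},r^{k+1})$ with a radial kernel. This does not increase the first term of (1.2), and it changes the other two arbitrarily little. Sampling the smooth pair on the grid shows that the upper limit of the discrete minima is at most the minimum in (1.2).

Therefore $(u,r)=(u^{k+1},r^{k+1})$ and both quadratic terms converge. The convergence is thus strong, and $b_N^{k+1}\to b^{k+1}$. The same argument with $r=0$ applies to $\tilde u_N$. □

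**Theorem 4.** *Fix $\lambda,\mu>0$. Let $\nu_N(k,t)$ be the proportion of pixels at which $|u_N^k-\tilde u_N|>t$.*

(a) *For the isotropic model and every $f\in L^\infty(\Omega)$, with $C_*$ as in Theorem 2,*
$$\lim_{N\to\infty}\ \sup_{k\geqslant1}\ \nu_N\big(k,2C_*k^{-1/5}\big)=0.$$

(b) *For the anisotropic model, with $f$ and $M$ as in Theorem 3,*
$$\liminf_{N\to\infty}\nu_N(k,M/2)>0\qquad\text{for every }k\geqslant1.$$

**Proof.** By Lemma 6, $u_N^k-\tilde u_N$ converges in measure to $u^k-\tilde u$ for each fixed $k$. Together with Theorem 3, this gives (b). Together with Theorem 2, it shows that the proportion in (a) tends to zero for each fixed $k$.

The proof of Lemma 2 applies on the grid, with $-\nabla_N^T$ in place of $\operatorname{div}$. It gives $\|u_N^k-\tilde u_N\|_2^2\leqslant C/k$ with $C$ independent of $N$. By Chebyshev's inequality, the proportion in (a) is at most $C'k^{-3/5}$ for all $N$. Hence the convergence is uniform in $k$. □

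We do not know whether the exceptional pixels in (a) can be removed.
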